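# How Much Evidence Shows That a Less Discriminatory Algorithm Exists?

Claude

*Autonomous unpublished manuscript*

## Abstract

A plaintiff in a disparate impact case can rebut a firm's business justification by pointing to a less discriminatory algorithm (LDA). Laufer, Raghavan and Barocas observe that courts are poorly placed to evaluate such a model, because the plaintiff has seen the labeled pre-deployment data and the post-deployment data have no labels. We ask how much of each kind of data a court needs to establish only that an LDA *exists*.

Suppose features take $k$ values, and the court has $n$ labeled and $m$ unlabeled records. Exhibiting a significant LDA can require $\Omega(k)$ labels, however large $m$ is. We show that detecting an LDA that also gains $\varepsilon$ in accuracy takes
$$n\asymp k^{1-1/L}\,e^{\Theta(k/(n+m))}$$
labels. The integer $L$ is the number of identical applicants whose outcomes must be compared. It jumps at explicit values of $\varepsilon$, beginning with $1/2$, $1/8$ and $(2\sqrt3-3)/9$. Post-deployment records thus reduce the labels needed from $\Theta(k/\log k)$ to $\Theta(k^{1-1/L})$. For alternatives that only match the firm's accuracy and lower disparity by $\delta$, the corresponding count is $k^{1-\Theta(\sqrt\delta)}$ under a standard margin condition.

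## 1 Introduction

Disparate impact litigation proceeds in three steps. A plaintiff shows that a selection policy favors one group. The firm responds that the policy serves a business need. The plaintiff may then show that another policy would meet that need with a smaller disparity. When the policies are predictive models, this alternative is called a less discriminatory algorithm [2].

Laufer, Raghavan and Barocas [11] identify a statistical obstacle at the third step. Accuracy must be measured on pre-deployment data, since outcomes after deployment are delayed or selectively observed. But a plaintiff who has seen those data can fit them. If no two applicants are identical, some rule is perfectly accurate on the first dataset and has no disparity on the second. The authors conclude that candidate models must be judged by a standard of reasonableness.

**An open question about evidence.** This argument concerns a particular candidate. Whether the disparity was avoidable is a different question, about the firm's model and the population. The hypothesis of the argument suggests where evidence on that question may lie. With categorical features, a few applicants *are* identical, long before most feature values have been observed. How many identical applicants does a court need? And can post-deployment records, which contain no outcomes, help?

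**Contributions.** We answer both questions with upper and lower bounds.

- In Section 2, we record a baseline. Finding a significant LDA, or verifying a submitted one without held-out data, requires a number of labels linear in the number of feature values.
- In Section 3, we characterize the labeled and unlabeled sample sizes at which existence can be established. The exponent is a step function of the accuracy gain, and we locate every step exactly.
- In Section 4, we treat alternatives with no accuracy gain, which are the ones the legal standard describes.

Our tests take no submission from either party, so no data need be withheld from the plaintiff.

### 1.1 Related Literature

**Testing for less discriminatory alternatives.** Auerbach et al. [1] learn a candidate on one part of a sample and test it on the other. Liu and Molinari [12] and Liu, Molinari and Velez [13] test for an LDA through an estimated fairness-accuracy frontier. These works give large-sample guarantees, whereas we study samples too small for a significant improvement to be learned. Cen et al. [4] propose showing that an LDA exists without training it, by extrapolating a scaling law. Hays et al. [6] certify that a firm's retraining search has run long enough. To our knowledge, the sample complexity studied here has not been determined before.

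**Inference without learning.** The closest statistical work is by Kong and Valiant [10]. They estimate the performance of the best linear model from too few samples to learn it. They obtain exponents of the form $1-\Theta(\sqrt\varepsilon)$ for regression and note that unlabeled data help. Their classification results assume Gaussian features and a logistic model. Zeng et al. [20] show that knowing the distribution of discrete covariates speeds up estimation of a variance-weighted treatment effect. Our main theorem assumes nothing about how outcomes depend on features, gives exact thresholds between exponents, and covers every amount of unlabeled data.

**Moments and polynomials.** We use several established ideas. Moment matching underlies the $k/\log k$ rates for estimating properties of distributions [17, 18, 19]. Matching moments across a one-sided constraint is a technique of Juditsky and Nemirovski [7]; see also [3]. Kline and Walters [9] use moments of repeated binary outcomes to bound the prevalence of employment discrimination. Our estimator uses the splitting device of Diakonikolas and Kane [5] and a smoothed series in the spirit of [16]. The threshold form of efficient fair classifiers is also known [8, 15].

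## 2 Statistical Limits on Exhibiting an LDA

### 2.1 A Formal Setting

**Population and classifiers.** An applicant has a feature value $x\in\{1,\dots,k\}$, which we call a *cell*, a group $g\in\{1,2\}$, and an outcome $y\in\{0,1\}$. A population is a distribution of $(x,g,y)$. Write $\rho(x)$ for the mass of cell $x$, and set $\pi(x)=\mathbf P[g=1\mid x]$ and $p=\mathbf P[g=1]$.

The firm uses a deterministic classifier $h^0$. Its error rate in a cell is
$$q(x)=\mathbf P[y\ne h^0(x)\mid x].$$
An alternative $h$ may be randomized, with $h(x)\in[0,1]$ the probability of selection.

**Disparity and utility.** Utility $\mathbf U(h)$ is accuracy. Disparity is $\mathbf\Delta(h)=\mathbf E[h\mid g=1]-\mathbf E[h\mid g=2]$. Fix $\gamma\in(0,1/4]$. We consider populations with $\gamma\le p\le1-\gamma$ and $\mathbf\Delta(h^0)\ge\gamma$. Thus both groups are present and the plaintiff has completed the first step of the case.

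**Definition 1.** A classifier $h$ is an *$(\varepsilon,\delta)$-LDA* if $\mathbf U(h)\ge\mathbf U(h^0)+\varepsilon$ and $|\mathbf\Delta(h)|\le\mathbf\Delta(h^0)-\delta$. It is an *LDA* if it is a $(0,\delta)$-LDA for some $\delta>0$.

**The record.** The court knows $h^0$. It receives $n\ge1$ labeled records $(x,g,y)$ and $m\ge0$ unlabeled records $(x,g)$, all drawn independently from the population. In particular, these labels were not used to fit $h^0$. The firm's final pre-deployment test set is the natural example. The plaintiff may see every record.

### 2.2 From Exhibiting to Proving Existence

**Proposition 1.** *Fix $\varepsilon<1/2$, $\delta\le1/5$ and $\delta'>0$. There are $a>0$ and a random population that has a deterministic $(\varepsilon,\delta)$-LDA with probability $1-o(1)$ as $k\to\infty$, and for which the following holds. Any procedure using $n\le ak$ labels outputs a $(0,\delta')$-LDA with probability $o(1)$, even if it knows $\rho$ and $\pi$.*

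The proof, in Appendix A, is a standard argument about unseen cells. The bound applies to any method that first learns a candidate and then validates it.

It also applies to a court that reviews submissions. Because the plaintiff sees the data, a review rule should ensure, with probability $0.9$, that *every* model it would accept is a $(0,\delta')$-LDA. Suppose it also accepts each fixed $(\varepsilon,\delta)$-LDA with probability $0.9$. Running it on all deterministic classifiers then finds a $(0,\delta')$-LDA with probability at least $0.8-o(1)$. So it needs $\Omega(k)$ labels.

We therefore turn to procedures that name no model.

**Definition 2.** A *test* is a possibly randomized map from the record to "yes" or "no". It is *sound* if it says yes with probability at most $1/10$ whenever there is no LDA. It is *$a$-sound* if the same holds whenever there is no $(a,a)$-LDA. It *detects* a class of populations if it says yes with probability at least $9/10$ on each of them.

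Our tests will be $a$-sound for a constant $a>0$ independent of $k$, so a yes is evidence of an improvement that does not vanish as $k$ grows. Our lower bounds exclude all sound tests.

## 3 The Evidence Needed to Prove Existence

### 3.1 Thresholds

Let $T_L$ be the Chebyshev polynomial, defined by $T_L(\cos t)=\cos Lt$. Set
$$P_L(z)=\frac{1+T_L(2z-1)}2,\qquad c_L=\max_{1\le z\le2}\frac{z-1}{P_L(z)}.$$
The sequence $c_L$ is strictly decreasing, with
$$c_1=\tfrac12,\quad c_2=\tfrac18,\quad c_3=\tfrac{2\sqrt3-3}{9}\approx0.0516,\quad c_4\approx0.0283,\quad L^2c_L\to0.4392\ldots$$

**Theorem 1.** *Fix $0<\delta\le1/5$, an integer $L\ge2$, and $c_L<\varepsilon<c_{L-1}$. There are constants $a,A>0$, depending only on $\gamma,\varepsilon,\delta$, such that the following hold for all sufficiently large $k$ and all $n,m$.*

1. *If $n\ge A\,k^{1-1/L}e^{Ak/(n+m)}$, then for every $h^0$ there is an $a$-sound test that detects the populations with an $(\varepsilon,\delta)$-LDA.*
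2. *If $n\le a\,k^{1-1/L}e^{ak/(n+m)}$, then for some $h^0$ no sound test detects them.*

The two parts are proved in Appendices B and C. Substituting $m=0$ and $m\ge k$ gives the following orders for the number of labels.

| Accuracy gain $\varepsilon$ | $L$ | Existence, $m\ge k$ | Existence, $m=0$ | Exhibiting an LDA |
|---|---|---|---|---|
| between $1/8$ and $1/2$ | 2 | $k^{1/2}$ | $k/\log k$ | $\Omega(k)$ |
| between $c_3$ and $1/8$ | 3 | $k^{2/3}$ | $k/\log k$ | $\Omega(k)$ |
| between $c_4$ and $c_3$ | 4 | $k^{3/4}$ | $k/\log k$ | $\Omega(k)$ |
| small | $\approx0.663/\sqrt\varepsilon$ | $k^{1-1/L}$ | $k/\log k$ | $\Omega(k)$ |

### 3.2 Interpretation

**Why identical applicants matter.** The chance that the firm errs on each of $j$ applicants from cell $x$ is $q(x)^j$. Sets of $L$ identical applicants therefore reveal $L$ moments of $q$. When cells have equal mass, such sets first appear at around $k^{1-1/L}$ records.

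Consider two populations. In the first, $q$ is just below $1/2$ on three quarters of the cells and is $0$ elsewhere, so every change loses accuracy. In the second, $q=3/4$ on a quarter of the cells and $q=1/4$ elsewhere. If that quarter is scattered at random, reversing the firm's decision on it gains $1/8$ in accuracy and halves the disparity. In the limit, both populations have $\mathbf Eq=3/8$ and $\mathbf Eq^2=3/16$, so pairs cannot separate them. Theorem 1 says that $1/8$ is the largest gain that pairs can miss.

**Why the fairness constraint does not move the thresholds.** A firm with no LDA need not maximize accuracy. It may trade accuracy for parity at some unknown price, which permits error rates above $1/2$ in some cells. The test must rule out every price. This is possible because the *average* permitted error rate is at most $1/2$ at every price, and the gain that can hide from $L$ moments is at most $2c_L$ times that average.

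**Why unlabeled records matter.** Common feature values produce most of the coincidences in a sample. A small share of the population, concentrated in relatively heavy cells, can therefore cancel the evidence from everyone else. Unlabeled records let the court discount those cells. The factor $e^{\Theta(k/(n+m))}$ is the cost of doing so with a limited record.

**Implications.** Post-deployment data serve a purpose beyond measuring disparity. With at most a small multiple of $k/\log k$ such records, the court still needs $\Omega(k/\log k)$ labels. With a sufficiently large multiple, it needs only $k^{1-1/L+\eta}$, for any fixed $\eta>0$. A rule requiring the plaintiff to produce a model can thus demand polynomially more outcome data than a rule requiring proof that the disparity was avoidable.

## 4 Alternatives of Equal Accuracy

The definition in [11] does not ask an LDA to gain accuracy. Without a further assumption, no finite record suffices in that case. If $q\equiv1/2$, then selecting nobody is an equally accurate rule with no disparity. If $q$ is a constant slightly below $1/2$, there is no LDA. These two populations can be arbitrarily close.

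We exclude this degeneracy with the margin condition of Mammen and Tsybakov [14]. A population has *margin constant $B$* if
$$\mathbf P\big[\,|q(x)-\tfrac12|\le t\,\big]\le Bt\qquad\text{for all }t>0.$$
This condition does not depend on $h^0$. It says that few applicants have a probability of success very close to one half.

**Theorem 2.** *Fix $B\ge4$ and $0<\delta\le1/9$, and let*
$$L_+=3\Big\lceil\sqrt{8B/(\gamma\delta)}\Big\rceil,\qquad L_-=\Big\lfloor\frac1{3\sqrt\delta}\Big\rfloor+1.$$
*Let $\mathcal C$ be the class of populations with margin constant $B$ that have a $(0,\delta)$-LDA. There are $a,A>0$, depending only on $\gamma,B,\delta$, such that the following hold for all sufficiently large $k$ and all $n,m$.*

1. *If $n\ge A\,k^{1-1/L_+}e^{Ak/(n+m)}$, then for every $h^0$ some $a$-sound test detects $\mathcal C$.*
2. *If $n\le a\,k^{1-1/L_-}e^{ak/(n+m)}$, then for some $h^0$ no sound test detects $\mathcal C$. This remains true if soundness is required only on populations with margin constant $B$.*

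The proofs are again in Appendices B and C.

**Implications.** With $m\ge k$, detecting an accuracy-preserving reduction of $\delta$ in disparity takes $k^{1-\Theta(\sqrt\delta)}$ labels. With $m=0$, it takes $\Theta(k/\log k)$. The margin condition is used only for detection. If it fails, the test may miss an LDA, but a firm with no LDA remains protected.

## 5 Conclusion

A record too small to support any significant alternative model can still show that one exists. The evidence lies in the outcomes of identical applicants, and unlabeled records determine how to weigh them. This complements the argument of [11]: a remedy still requires choosing a model, but avoidability can be tested quantitatively with no data withheld from the plaintiff.

The results have limits. They concern growth in $k$, and the constants are large. We do not match the constants in the exponential factor, treat the boundary values $\varepsilon=c_L$, or close the constant-factor gap between $L_-$ and $L_+$. We also assume that both datasets come from one population and that any function of the recorded features is an admissible alternative. Unequal error costs, shifting applicant pools and restricted model classes are natural next questions.

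## A Supplementary Materials on Exhibiting an LDA

Throughout the appendices, $C$ denotes a constant depending only on the fixed parameters. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### A.1 Alternatives as Reversals

Describe an alternative $h$ by the probability $f(x)=|h(x)-h^0(x)|$ that it reverses the firm's decision. Let
$$d(x)=(2h^0(x)-1)\left(\frac{\pi(x)}p-\frac{1-\pi(x)}{1-p}\right).$$
Direct calculation gives
$$\mathbf U(h)-\mathbf U(h^0)=2\,\mathbf E[f(q-\tfrac12)],\qquad \mathbf\Delta(h^0)-\mathbf\Delta(h)=\mathbf E[fd].\tag{1}$$
Reversing every decision negates the disparity. Together with the definition of $d$, this gives
$$\mathbf E d=2\mathbf\Delta(h^0)\ge2\gamma,\qquad |d|\le1/\gamma,\qquad \mathbf E|d|\le2.\tag{2}$$

All our lower bounds use the following *standard layout*. The firm selects the first $\lfloor k/2\rfloor$ cells. We set $\pi=3/4$ on those cells and $\pi=1/4$ on the others, and make $g$ and $y$ independent given $x$. If the selected cells have mass $1/2+o(1)$, then $p=1/2+o(1)$, $\mathbf\Delta(h^0)=1/2+o(1)$, and $d=1+o(1)$ uniformly.

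### A.2 Proof of Proposition 1

Use the standard layout with uniform $\rho$. Choose $b$ with $\max(\varepsilon,1/4)<b<1/2$. Independently in each cell, set $q=1$ with probability $b$ and $q=0$ otherwise. By (1), reversing the cells with $q=1$ gives an $(\varepsilon,\delta)$-LDA with probability $1-o(1)$.

Condition on the record and on the procedure's output $f$. For $f$ to be a $(0,\delta')$-LDA we need $\mathbf Ef\ge\delta'/2$. Cells with labeled records have mass at most $n/k$, and the other error rates keep their independent priors. The accuracy gain of such an $f$ therefore has conditional mean at most $2n/k-(1-2b)\delta'/2$ and variance at most $1/k$. Take $a=(1-2b)\delta'/8$. By Chebyshev's inequality, the gain is nonnegative with probability $O(1/k)$. ∎

## B Supplementary Materials on the Tests

### B.1 Prices

For a price $\mu\in[0,1/(4\gamma)]$, define
$$\theta_\mu(x)=\tfrac12-\mu d(x),\qquad G(\mu)=\mathbf E(q-\theta_\mu)_+.$$
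All minima over $\mu$ are over this interval. By (2),
$$\mathbf E\theta_\mu\le\tfrac12.\tag{3}$$

**Lemma 1.** *(a) If an $(\varepsilon,\delta)$-LDA exists, then $G(\mu)\ge\varepsilon/2+\mu\delta$ for every $\mu$.*

*(b) If $\min_\mu G(\mu)\ge\eta$ with $0<\eta\le1$, then an $(a,a)$-LDA exists with $a=\gamma^3\eta/2$.*

*Proof.* Put $u(f)=\mathbf E[f(q-\frac12)]$ and $r(f)=\mathbf E[fd]$. Then $G(\mu)=\max_{0\le f\le1}\{u(f)+\mu r(f)\}$, and (a) follows from (1).

For (b), the minimax theorem gives a single $f$ with $u(f)+\mu r(f)\ge\eta$ for every $\mu$. Hence $u(f)\ge\eta+r(f)_-/(4\gamma)$. Let $t=\eta+r(f)_-/(2\gamma)$, so that $t\le1+1/\gamma$. Since $u(1)\ge-1/2$ and $r(1)\ge2\gamma$,
$$u(f+t)\ge\eta/2,\qquad r(f+t)\ge2\gamma\eta.$$
The function $f'=\gamma^2(f+t)/4$ takes values in $[0,\gamma/2]$. It is therefore a valid reversal, and $r(f')\le\gamma$, so the new disparity is nonnegative. It gains at least $\gamma^2\eta/4\ge a$ in accuracy and lowers disparity by at least $a$. ∎

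### B.2 Estimating Moments

**Lemma 2.** *Fix integers $J\ge1$ and $L\ge2$, and fix $\eta>0$. There is $A$ such that the following holds for large $k$. If $n\ge Ak^{1-1/L}e^{Ak/(n+m)}$, then with probability at least $9/10$ one can estimate all the quantities*
$$M_{bij}=\mathbf E\big[\mathbf 1\{h^0(x)=b\}\,\pi(x)^iq(x)^j\big],\qquad b\in\{0,1\},\ 0\le i\le J,\ 0\le j\le L,$$
*to within $\eta$.*

*Proof.*

**Batches.** Set
$$r=J+L,\quad N=\min(n+m,k),\quad n'=\min(n,k),\quad u=\frac N{10(r+1)},\quad v=\frac{n'}{10(r+1)}.$$
Note that $v\le u$. From $\lfloor n'/2\rfloor$ labeled records, form $L$ batches with independent $\mathrm{Poi}(v)$ sizes. From the remaining records, ignoring any labels, form $2r+2$ batches with independent $\mathrm{Poi}(u)$ sizes. The records run out with probability $o(1)$, so we may analyze the procedure as though they never do. Counts in different batches or different cells are then independent Poisson variables.

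**Splitting heavy cells.** Following [5], let $F_x$ be the count of cell $x$ in the first unlabeled batch. Split $x$ into $1+F_x$ subcells, and assign each later record from $x$ to one of them uniformly at random. This preserves every $M_{bij}$. The new squared masses have expected sum
$$\sum_x\rho(x)^2\,\mathbf E\frac1{1+F_x}\le\frac1u.$$
So with probability $0.99-o(1)$, there are at most $2k$ new cells and their masses satisfy $\sum\rho(x)^2\le100/u$. Condition on such a splitting, and let $x$ range over the new cells.

**An approximate reciprocal.** Put $t=4rk/(\eta u)$, and define
$$\psi(\lambda)=e^{-\lambda}\frac{\sin^2\sqrt{t\lambda}}{t\lambda}=e^{-\lambda}\sum_{l\ge0}b_l\frac{\lambda^l}{l!},\qquad b_l=(-t)^l\,\frac{2\cdot4^l\,l!}{(2l+2)!}.$$
Then $0\le\psi(\lambda)\le\min\{1,1/(t\lambda)\}$ and $b_0=1$. Since $\binom{2l}l\ge4^l/(2l+1)$, we also have $|b_l|\le t^l/l!\le e^t$.

Let $K(l)=(1-b_{l+1})/(l+1)$. For $Y\sim\mathrm{Poi}(\lambda)$,
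$$\lambda\,\mathbf EK(Y)=1-\psi(\lambda),\qquad(\lambda+\lambda^2)\,\mathbf EK(Y)^2\le16e^{2t}.\tag{4}$$
The identity follows by shifting the summation index. The inequality follows from $|K(l)|\le2e^t/(l+1)$ and $\mathbf E(Y+1)^{-2}\le\min\{1,2/\lambda^2\}$.

**The estimator.** Fix $b,i,j$. For a cell $x$, write $\lambda=u\rho(x)$. Let $Z_x$ be the product of the following factors, with each count taken from a different batch.

- One factor $Y/u$, where $Y$ is an unlabeled count of the cell. It has mean $\rho$ and second moment $\rho^2+\rho/u$.
- $i$ factors $Y'K(Y)$, where $Y'$ counts the cell's group-1 records in an unlabeled batch. By (4), each has mean $\pi(1-\psi(\lambda))$ and second moment at most $16e^{2t}$.
- $j$ factors $(u/v)WK(Y)$, where $W$ counts the firm's errors in the cell in a labeled batch. Each has mean $q(1-\psi(\lambda))$. Its second moment is at most $((u/v)\lambda+\lambda^2)\mathbf EK(Y)^2\le16e^{2t}u/v$.

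Estimate $M_{bij}$ by $\sum_{x:h^0(x)=b}Z_x$. The absolute bias is at most
$$r\sum_x\rho(x)\,\psi(u\rho(x))\le\frac{2rk}{tu}=\frac\eta2.$$
The variance is at most
$$\frac{101}u\,(16e^{2t})^r\Big(\frac uv\Big)^L\le Ce^{Ck/N}\,\frac{k^{L-1}}{(n')^L}.$$
If $n\ge k$, this is $O(1/k)$. Otherwise $n'=n$ and $k/N\le1+k/(n+m)$, so a large $A$ makes it smaller than any prescribed constant. Chebyshev's inequality and a union bound over $b,i,j$ finish the proof. ∎

### B.3 From Polynomials to Tests

**Lemma 3.** *Let $\Phi(q,\theta)$ be a polynomial of degree at most $L$ in $q$, where $L\ge2$, with coefficients continuous in $\theta$. Suppose that*

- *$\Phi(q,\theta)\le C_0(q-\theta)_+$ for all $q\in[0,1]$ and all real $\theta$; and*
- *$\min_\mu\mathbf E\Phi(q,\theta_\mu)\ge v_0>0$ for every population in a class $\mathcal C$.*

*Then there are $a,A>0$, depending only on $\Phi,L,C_0,v_0,\gamma$, such that for large $k$ and $n\ge Ak^{1-1/L}e^{Ak/(n+m)}$, some $a$-sound test detects $\mathcal C$.*

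*Proof.* Fix the value of $h^0(x)$. Each coefficient of $\Phi(\cdot,\theta_\mu(x))$ is then a continuous function of $(\pi(x),p,\mu)$ on $[0,1]\times[\gamma,1-\gamma]\times[0,1/(4\gamma)]$. By the Weierstrass theorem, it can be approximated uniformly by a polynomial in these variables. Moreover $p=M_{010}+M_{110}$.

It follows that $\mathbf E\Phi(q,\theta_\mu)$ is within $v_0/8$ of a fixed polynomial in $\mu$ and finitely many $M_{bij}$ with $j\le L$, uniformly over populations and prices. That polynomial is Lipschitz on bounded sets. Lemma 2 therefore estimates $V=\min_\mu\mathbf E\Phi(q,\theta_\mu)$ to within $v_0/4$, with probability at least $9/10$.

Say yes when the estimate is at least $v_0/2$. This detects $\mathcal C$. If the estimate is accurate and the test says yes, then $V\ge v_0/4$, so $\min_\mu G(\mu)\ge v_0/(4C_0)$. Lemma 1(b) now gives $a$-soundness. ∎

### B.4 Proof of Theorem 1, Part 1

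**Lemma 4.** *(a) For $L\ge2$ and all $z\ge0$, we have $(z-1)_+\le c_LP_L(z)$.*

*(b) For $L\ge1$, the maximum defining $c_L$ is attained at a point where $2\le P_L(z)\le4$.*

*(c) The sequence $c_L$ is strictly decreasing, and $L^2c_L\to(u_*/\cosh u_*)^2$, where $u_*\tanh u_*=1$.*

*Proof.* For $L=1$ we have $P_1(z)=z$, and the maximum is at $z=2$.

Let $L\ge2$. On $[0,1]$ we have $0\le P_L\le1$. For $z=\cosh^2(u/L)$ with $u>0$, we have $P_L(z)=\cosh^2u$, so
$$\frac{z-1}{P_L(z)}=\left(\frac{\sinh(u/L)}{\cosh u}\right)^2.$$
The derivative has the sign of $1-L\tanh(u/L)\tanh u$. This expression is strictly decreasing and is positive at $u=1$. At $u=\operatorname{arccosh}2$, it is at most $1-2\tanh(u/2)\tanh u=0$.

The maximum over all $z\ge1$ is therefore at some $u_L\in(1,\operatorname{arccosh}2]$. There $z\le3/2$ and $2<P_L(z)\le4$, which proves (a) and (b).

For (c), note that $P_L(z)$ is strictly increasing in $L$ for each $z>1$. The equation $L\tanh(u_L/L)\tanh u_L=1$ gives $u_L\to u_*$, and the limit follows. ∎

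We now choose the polynomial. Let $\eta=(\varepsilon-c_L)/8$ and $\bar\theta=\min\{1,\max\{\theta,\eta\}\}$, and set
$$\Phi(q,\theta)=c_L\bar\theta\,\big(P_L(q/\bar\theta)-1\big)+2\theta_-.$$

The first term is nonpositive for $q\le\bar\theta$. For $q>\bar\theta$, it is at most $C(q-\bar\theta)$, since $P_L(1)=1$ and $P_L$ is Lipschitz on $[0,1/\eta]$. For $q\in[0,1]$, both $(q-\bar\theta)_+$ and $\theta_-$ are at most $(q-\theta)_+$. This verifies the first hypothesis of Lemma 3.

For the second, use Lemma 4(a), the bound $\bar\theta\le\theta+\theta_-+\eta$, and $c_L\le1$:
$$\Phi(q,\theta)\ \ge\ (q-\bar\theta)_+-c_L\bar\theta+2\theta_-\ \ge\ (q-\theta)_+-c_L\theta-2\eta.$$
If an $(\varepsilon,\delta)$-LDA exists, Lemma 1(a) and (3) give, for every $\mu$,
$$\mathbf E\Phi(q,\theta_\mu)\ge\frac\varepsilon2-\frac{c_L}2-2\eta=\frac{\varepsilon-c_L}4>0.$$
Lemma 3 completes the proof. ∎

### B.5 Proof of Theorem 2, Part 1

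Fix a population in $\mathcal C$.

**Claim 1.** *For every $\mu$, $G(\mu)\ge\max\{\mu\delta,\ \gamma^2\delta^2/(8B)\}$.*

*Proof.* The first bound is Lemma 1(a). It implies the second when $\mu\ge\gamma^2\delta/(8B)$.

Suppose $\mu$ is smaller. Let $f$ describe a $(0,\delta)$-LDA, and put $\varphi=\mathbf Ef$. By (1) and (2), $\varphi\ge\gamma\delta$. The margin condition gives
$$\mathbf E\big[f\,|q-\tfrac12|\big]\ge\int_0^\infty(\varphi-Bt)_+\,dt=\frac{\varphi^2}{2B}.$$
Since $\mathbf E[f(q-\frac12)]\ge0$, at least half of the left side comes from cells with $q>1/2$. Using $\mu\le\gamma\varphi/(8B)$, we obtain
$$G(\mu)\ge\mathbf E\big[f\,\mathbf 1\{q>\tfrac12\}(q-\tfrac12+\mu d)\big]\ge\frac{\varphi^2}{4B}-\frac{\mu\varphi}\gamma\ge\frac{\varphi^2}{8B}\ge\frac{\gamma^2\delta^2}{8B}.\qquad∎$$

Let $\ell=L_+/3$ and $w=\ell^{-2}$, so that $w\le\gamma\delta/(8B)$. The Fejér polynomial
$$F(u)=\frac{1-T_\ell(1-2u)}{2\ell^2u}$$
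has degree $\ell-1$. At $u=\sin^2t$ it equals $\sin^2(\ell t)/(\ell\sin t)^2$, so $0\le F(u)\le\min\{1,w/u\}$ on $(0,1]$. At $u=-\sinh^2t$ it equals $\sinh^2(\ell t)/(\ell\sinh t)^2$, so $F(u)\ge1$ for $u\le0$.

Now let $\bar\theta$ be $\theta$ clipped to $[0,1]$, and set
$$\Phi(q,\theta)=(q-\bar\theta)\,F(\bar\theta-q)^3+\theta_-.$$
This has degree at most $L_+$ in $q$. The identity $(q-\bar\theta)_++\theta_-=(q-\theta)_+$ for $q\in[0,1]$ gives the first hypothesis of Lemma 3. With $u=\bar\theta-q$, it also gives
$$\Phi(q,\theta)\ge(q-\theta)_+-\mathbf 1\{u>0\}\min\{w,\ w^3/u^2\}.$$

At $\theta=\theta_\mu$ we have $|\bar\theta-\frac12|\le\mu/\gamma$. The subtracted term is therefore at most $H(|q-\frac12|)$, where
$$H(t)=\begin{cases}w,&t\le\mu/\gamma+w,\\ w^3/(t-\mu/\gamma)^2,&\text{otherwise.}\end{cases}$$
Since $H$ is nonincreasing, we may apply the margin condition to each of its level sets. With Claim 1, this gives
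$$\mathbf EH(|q-\tfrac12|)\le B\int_0^\infty H=\frac{Bw\mu}\gamma+2Bw^2\le\frac{\mu\delta}8+\frac{\gamma^2\delta^2}{32B}\le\frac{G(\mu)}2.$$
Thus $\mathbf E\Phi(q,\theta_\mu)\ge\gamma^2\delta^2/(16B)$ for every $\mu$, and Lemma 3 applies. ∎

## C Supplementary Materials on the Lower Bounds

We first construct two distributions of error rates whose low moments agree. We then add heavy *decoy* cells that conceal the higher moments. We write $\langle z\rangle$ for a unit point mass at $z$, and $\|\cdot\|$ for the total mass of the absolute value of a signed measure.

### C.1 Matching Moments

**Lemma 5.** *Let $\ell\ge1$ and $z>1$.*

*(a) There is a finitely supported signed measure $\Lambda$ on $[0,1]$ with $\|\Lambda\|=T_\ell(2z-1)$ such that $\int Q\,d\Lambda=Q(z)$ for every polynomial $Q$ of degree at most $\ell$.*

*(b) There are finitely supported probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{z\}$ with the same first $\ell$ moments and with $\nu_1(\{z\})=1/P_\ell(z)$.*

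*Proof.* Take the nodes $z_j=\cos^2(j\pi/(2\ell))$ for $0\le j\le\ell$. Give them the Lagrange weights $\lambda_j=\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. The weight $\lambda_j$ has sign $(-1)^j$, and $T_\ell(2z_j-1)=(-1)^j$. Interpolating $T_\ell(2z-1)$ gives (a).

The positive and negative parts of $\Lambda$ satisfy $\|\Lambda^+\|=1+\|\Lambda^-\|=P_\ell(z)$. For (b), take $\nu_0=\Lambda^+/P_\ell(z)$ and $\nu_1=(\langle z\rangle+\Lambda^-)/P_\ell(z)$. ∎

### C.2 Building Two Populations

**Lemma 6.** *Let $L\ge2$ and $0<\eta<1$. Let $\nu_0,\nu_1$ be finitely supported probability measures on $[0,1]$ with the same first $L-1$ moments. There is $a>0$ such that, for large $k$ and $n\le ak^{1-1/L}e^{ak/(n+m)}$, there are random populations $\mathcal P_0,\mathcal P_1$ in the standard layout with these properties.*

1. *Each cell of $\mathcal P_b$ is either ordinary, with $q$ in the support of $\nu_b$, or a decoy, with $q\le1/4$.*
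2. *With probability $1-o(1)$, the selected cells have mass $1/2+o(1)$, and for each atom $z$ of $\nu_b$ the ordinary cells with $q=z$ have mass between $(1-\eta)\nu_b(\{z\})$ and $\nu_b(\{z\})+o(1)$.*
3. *The two resulting distributions of the record are within total variation distance $1/5$.*

*Proof.*

**The decoys.** Choose a constant $R>14$ with $16\sum_{j\ge2}14^jR^{1-j}\le\eta/2$. Put
$$t=\frac k{n+m},\qquad s=\min\Big\{\Big\lfloor\frac t{2200R}\Big\rfloor,\ \lceil\log^2k\rceil\Big\},\qquad W=2Rs^2.$$
We define a signed measure $\xi$ on pairs $(w,q)$, where $w$ is a cell's weight. If $s<L$, let $\xi=0$. Suppose $s\ge L$.

Apply Lemma 5(a) with degree $s$, and change variables by $w=R+Rs^2(1-z)$. The point $w=1$ corresponds to some $z$ with $1<z\le1+s^{-2}\le\cosh^2(1/s)$. We obtain a signed measure $\Lambda$ on $[R,W]$ with
$$\|\Lambda\|\le\cosh2<4,\qquad\int w^i\,d\Lambda=1\quad(0\le i\le s).$$

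Let $Q_j(q)=T_j(8q-1)$, and let $\omega$ be the arcsine probability measure on $[0,1/4]$. For $j\ge1$, define $d\tau_j=2Q_j\,d\omega$. Then $\|\tau_j\|\le2$, and orthogonality gives $\int Q_l\,d\tau_j=\mathbf 1\{l=j\}$ for all $l\ge0$.

Put $D_j=\int Q_j\,d(\nu_1-\nu_0)$. We have $D_j=0$ for $j<L$, and $|D_j|\le2T_j(7)\le2\cdot14^j$. Define
$$\xi=-\sum_{j=L}^sD_j\,\big(w^{-j}\Lambda\big)\otimes\tau_j.$$
The choice of $R$ gives $\int w\,d|\xi|\le\eta/2$.

In both cases, the measure $\kappa=\langle1\rangle\otimes(\nu_1-\nu_0)+\xi$ satisfies
$$\int\phi(w)\,q^j\,d\kappa=0\quad\text{for every function }\phi\text{ and every }j<L,\tag{5}$$
$$\int w^iq^j\,d\kappa=0\quad\text{for }0\le j\le i\le s.\tag{6}$$
It suffices to check these with $Q_j$ in place of $q^j$. Then (5) follows from orthogonality. For $L\le j\le i\le s$, the integral in (6) is $D_j-D_j\int w^{i-j}\,d\Lambda=0$.

**The populations.** The measure $\xi$ has total mass zero. So with $Z=1+\|\xi^+\|$, both
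$$\Pi_0=\frac{\langle1\rangle\otimes\nu_0+\xi^-}Z,\qquad\Pi_1=\frac{\langle1\rangle\otimes\nu_1+\xi^+}Z$$
are probability measures, and $\Pi_1-\Pi_0=\kappa/Z$. To form $\mathcal P_b$, draw $(w_x,q(x))$ independently from $\Pi_b$ for each cell and set $\rho(x)=w_x/\sum_{x'}w_{x'}$. The ordinary cells are those of weight $1$.

Property 1 holds by construction. All weights lie between $1$ and $O(\log^4k)$, so Chebyshev's inequality applies to their sums. With probability $1-o(1)$, the selected cells have mass $1/2+o(1)$, and the ordinary cells with $q=z$ have mass $\nu_b(\{z\})/(1+\int w\,d\xi^\pm)+o(1)$. This gives Property 2.

**Poisson counts.** Let $\alpha=100m/k$ and $\beta=100n/k$. For each cell, give the court independent Poisson counts with means $\alpha w$, $\beta wq$ and $\beta w(1-q)$. These count unlabeled records, errors and correct decisions.

Since $\sum w_x\ge k$, the totals include at least $m$ unlabeled and $n$ labeled records, except with probability at most $0.025$. The court can then simulate the original record by subsampling and generating groups from the known $\pi$. It therefore suffices to show that the two laws of the counts are within total variation distance $1/10$. Cells are independent, so this distance is at most $k$ times the distance for one cell.

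For one cell, the probabilities of the counts $(i_0,j_1,j_2)$ differ by
$$\int e^{-(\alpha+\beta)w}\,\frac{(\alpha w)^{i_0}}{i_0!}\,\frac{(\beta w)^{j}\,q^{j_1}(1-q)^{j_2}}{j_1!\,j_2!}\,d(\Pi_1-\Pi_0),\qquad j=j_1+j_2.\tag{7}$$
By (5), this vanishes when $j<L$. We will also use the hypothesis on $n$ in the form
$$k(n/k)^L\le a^Le^{aLt}.\tag{8}$$

**The case $s<L$.** Here all weights are $1$, and $t<2200RL$ for large $k$. The distance is at most $k\,\mathbf P[\mathrm{Poi}(\beta)\ge L]\le k\beta^L$. By (8), this is below $1/10$ for small $a$.

**The case $s\ge L$.** For $j\ge L$, expand the exponential in (7) as a power series with index $i_1$, and put $i=i_0+i_1$. By (6), every term with $i+j\le s$ vanishes. Sum the absolute values of the other terms, using the binomial theorem, $w\le W$ and $\|\Pi_1-\Pi_0\|\le2$. The total variation distance for one cell is at most
$$\sum_{\substack{j\ge L,\ i\ge0\\ i+j>s}}\frac{(\beta W)^j}{j!}\,\frac{((2\alpha+\beta)W)^i}{i!}\ \le\ e^{-s}(e\beta W)^L\,e^{2e(\alpha+\beta)W}.$$
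For the inequality, multiply each term by $e^{i+j-s}\ge1$ and use $\sum_{j\ge L}y^j/j!\le y^Le^y$.

Our choice of $s$ gives $2e(\alpha+\beta)W=400eRs^2/t\le s/2$. The distance for all cells is therefore at most
$$Ck(n/k)^Ls^{2L}e^{-s/2}\le Ck(n/k)^Le^{-s/4}.$$
If $s=\lceil\log^2k\rceil$, then $n\le k$ and this is $o(1)$. Otherwise $s\ge t/(2200R)-1$. Taking $a\le1/(8800RL)$ and using (8), the bound is then at most $Ca^L$, which is below $1/10$ for small $a$. ∎

In both applications below, $\nu_0$ is supported strictly below $1/2$. By (1), every change to $h^0$ then loses accuracy in $\mathcal P_0$, so $\mathcal P_0$ has no LDA. It remains to show that $\mathcal P_1$ lies in the class to be detected with probability $1-o(1)$. A sound test detecting that class would then separate the two records with advantage $0.8-o(1)$, contradicting Property 3.

### C.3 Proof of Theorem 1, Part 2

Let $z\le2$ attain $c_{L-1}$, and put $\varphi=1/P_{L-1}(z)$. By Lemma 4(b), $1/4\le\varphi\le1/2$. Since $\varphi(z-1)=c_{L-1}>\varepsilon$, we can choose $0<\theta<1/2$ and $0<\eta\le1/10$ with
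$$(1-\eta)\,\varphi\,(2\theta z-1)>\varepsilon.$$

Take the measures of Lemma 5(b) with $\ell=L-1$, multiply their support points by $\theta$, and apply Lemma 6. In $\mathcal P_1$, reverse the ordinary cells with $q=\theta z$. With probability $1-o(1)$, their mass lies between $(1-\eta)\varphi\ge0.225$ and $1/2+o(1)$.

By (1), accuracy rises by more than $\varepsilon$. The absolute disparity falls from $1/2+o(1)$ to at most $0.275+o(1)$. Since $\delta\le1/5$, the result is an $(\varepsilon,\delta)$-LDA. ∎

### C.4 Proof of Theorem 2, Part 2

Let $\ell=L_--1\ge1$, $z=\cosh^2(1/\ell)$ and $\theta=1/(1+z)$. Since $z-1\ge\ell^{-2}$,
$$\tfrac12-\theta=\theta z-\tfrac12=\frac{z-1}{2(z+1)}\ge\frac1{6\ell^2}\ge\frac{3\delta}2.$$
Take the measures of Lemma 5(b) and multiply their support points by $\theta$. Mix each, with weight $3\delta$, with a point mass at $0$ of weight $1-3\delta$. Their first $\ell$ moments still agree. Apply Lemma 6 with $L=L_-$ and $\eta=1/10$.

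With probability $1-o(1)$, both populations have margin constant $4$. Indeed, the cells with $|q-\frac12|\le t$ have mass

- $0$ for $t<3\delta/2$;
- at most $3\delta+o(1)\le4t$ for $3\delta/2\le t<1/4$;
- at most $1\le4t$ for $t\ge1/4$.

Finally, $P_\ell(z)=\cosh^21<2.4$. With probability $1-o(1)$, the ordinary cells of $\mathcal P_1$ with $q=\theta z>1/2$ therefore have mass between $1.1\delta$ and $1/3+o(1)$. Reversing them increases accuracy, lowers disparity by at least $\delta$, and leaves the disparity positive. Hence $\mathcal P_1\in\mathcal C$ with probability $1-o(1)$. ∎
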